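# Exact zeros of the periodogram and the limits of noise-free wavelet-Fisz reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract**

The wavelet-Fisz spectrum estimator keeps a wavelet coefficient of the periodogram when it is large relative to a local $l_1$ norm. Its "noise-free" thresholds treat the ordinates as independent exponentials, and are meant to remove every coefficient when the data are white noise. We determine when this is justified by the estimator's standing assumption, that the $k$th cumulant sums grow at most like $C^k(k!)^{1+\gamma}$.

Let $\ell$ be the least number of entries of one sign in any discrete wavelet vector used. We treat the interior decimated coefficients of the untapered periodogram, for a compactly supported wavelet of bounded variation. Thresholds calibrated in the exponential model are noise-free for all such white noises if and only if $\ell>1+2\gamma$. For $\ell\le1+2\gamma$ we construct a sub-Gaussian, second-order stationary white noise whose periodogram has exact zeros, which defeat every threshold below the trivial value 1. For $2\le\ell<1+2\gamma$, strictly stationary examples, which depend on the sample size, defeat the exact exponential quantiles.

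**Key words:** wavelet-Fisz, noise-free reconstruction, periodogram, cumulants, small-ball probabilities, moment matching.

## 1 Introduction

Wavelet smoothing of the periodogram of a non-Gaussian series is usually analysed through cumulants. Neumann (1996) showed that a growth condition on cumulants of all orders gives the empirical wavelet coefficients approximately normal tails, provided that each one averages a power of the sample size $N$ many ordinates. The finest scales are left out of that theory.

Fryzlewicz, Nason and von Sachs (2008), referred to below as FNS, adopt the same condition and compare each coefficient with a local weighted $l_1$ norm of the periodogram. They prove a near-minimax rate for a version that discards the finest scales. The version they recommend in practice uses all scales. Its thresholds aim at *noise-free reconstruction*: if the spectrum is flat, no coefficient should survive, with probability tending to one. These thresholds are derived from the limiting model of independent exponential ordinates.

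There are of order $N$ coefficients, so the limiting model is being used at tail probabilities smaller than $1/N$. Weak convergence does not reach that far. Moreover, a fine-scale coefficient typically survives because a few ordinates are unusually *small*, so exponential upper tail bounds do not settle the matter.

We find exactly how far the exponential model can be trusted. If the cumulant sums grow like $(k!)^{1+\gamma}$, the worst-case probability that $\ell$ ordinates vanish together has order $N^{-\ell/(1+2\gamma)}$. Up to a factor $N^\varepsilon$, this is also the only additive error that the exponential model makes for the wavelet-Fisz ratios. Noise-free reconstruction therefore holds precisely when each wavelet vector has more than $1+2\gamma$ entries of each sign. For $\gamma<1/2$, a Daubechies wavelet qualifies if and only if it has at least three vanishing moments. The mean-square theorem of FNS is unaffected.

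Section 2 gives the set-up and relates it to earlier work. Section 3 states the dichotomy and the upper bounds, and Section 4 the examples. Section 5 discusses consequences and limitations. Proofs are in the Appendix.

## 2 Set-up and motivation

### 2.1 Problem set-up

We observe $X_1,\dots,X_N$, where $N$ is a power of two. The following is Assumption 2.2 of FNS, specialised to a flat spectrum.

**Assumption 2.1** *The real variables $X_t$ are uncorrelated, with mean zero and variance one, and for some $C_0>0$ and $\gamma\ge0$,*
$$\sup_{t_1}\sum_{t_2,\dots,t_k}|\operatorname{cum}(X_{t_1},\dots,X_{t_k})|\le C_0^k(k!)^{1+\gamma},\qquad k\ge2 .$$

We denote this class by $\mathcal W(C_0,\gamma)$ and put
$$a=1+2\gamma .$$
As in FNS, only second-order stationarity is required. The untapered periodogram, normalised to have mean one, is
$$I_k=\frac1N\Big|\sum_{t=1}^NX_te^{-2\pi ikt/N}\Big|^2,\qquad 0<k<N/2 .$$
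Under the law $P_0$ of Gaussian white noise, the $I_k$ are independent standard exponentials.

Let $\psi$ be a real, compactly supported orthonormal wavelet with compactly supported scaling function $\phi$. Its discrete wavelet vectors $w_j$ have entries
$$w_{j,l}=2^{j/2}\int\psi(x)\phi(2^jx-l)\,dx,\qquad j\ge1 .$$
We count scales from the finest, so $w_1$ is the high-pass filter. Each $w_j$ has sum zero and Euclidean norm one. The wavelet-Fisz ratios are
$$R_{j,\tau}=\frac{\sum_lw_{j,l}I_{\tau+l}}{\sum_l|w_{j,l}|I_{\tau+l}},\qquad 0/0:=0 .$$
Here $2^j\le N/2$, $\tau\in2^j\mathbb Z$, and $\tau+\operatorname{supp}w_j\subset(0,N/2)$. Coefficients that meet the boundary are omitted. There are at most $N/2^{j+1}$ ratios at scale $j$.

Fix a nonempty set $\mathcal J$ of scales; FNS use all of them. A coefficient with $j\in\mathcal J$ *survives* if $|R_{j,\tau}|>\lambda_{j,N}$. Since $|R_{j,\tau}|\le1$, a threshold of 1 discards the scale, so we take $0\le\lambda_{j,N}<1$. We call the thresholds *calibrated* if
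$$P_0(|R_{j,\tau}|>\lambda_{j,N})\le\alpha_N/N\quad\text{for all }j\in\mathcal J,\qquad\alpha_N\to0. \tag{1}$$
They are *exact quantiles* if equality holds. Section 4 of FNS approximates such quantiles, with $\alpha_N$ of order $(\log N)^{-1/2}$. Finally, let
$$\ell_j=\min\big(\#\{l:w_{j,l}>0\},\ \#\{l:w_{j,l}<0\}\big),\qquad \ell=\min_{j\in\mathcal J}\ell_j .$$

### 2.2 Existing approaches

More is known when the series is built from independent variables. Davis and Mikosch (1999) obtain the limit law of the largest ordinate. Cook and Nguyen (2021) prove universality of the minimum modulus of random trigonometric polynomials. Janas and von Sachs (1995), Velasco (2000) and Faÿ (2010) treat nonlinear functions of the periodogram by Edgeworth expansions, using distributional regularity that Assumption 2.1 does not supply.

Under cumulant conditions alone, the closest results are Neumann's tail approximation and its counterpart in FNS. Both rest on the theory in Saulis and Statulevičius (1991), surveyed by Döring et al. (2022), and both require $2^j\ge cN^\delta$. We follow their argument at intermediate scales. The new work concerns the remaining fine scales and the matching examples.

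### 2.3 Motivation for our approach

We first explain the exponent informally. Assumption 2.1 forces a Fourier coefficient to behave like a Gaussian when tested against polynomials of degree up to about $K=N^{1/a}$. It says little beyond that degree. Such polynomials resolve distances of order $K^{-1/2}$. In dimension $2\ell$, they cannot detect that the mass in a ball of that radius, about $K^{-\ell}$, has been moved to its centre.

There are of order $N$ places where this can be done, so we expect up to $N^{1-\ell/a}$ groups of $\ell$ zeros. A group that covers all the negative entries of a wavelet vector gives a ratio of exactly 1.

The largest atom allowed by finitely many moments is a classical subject (Akhiezer, 1965). Duality arguments of the kind we use appear in work on limited independence (Benjamini et al., 2012; O'Donnell and Zhao, 2018). Bradley and Pruss (2009) build a stationary counterexample to the central limit theorem from limited independence. Here we must also control cumulants of every order, at the prescribed growth rate.

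## 3 The range of noise-free reconstruction

**Theorem 3.1** *Let $\gamma\ge0$.*

*(a) Suppose that $\psi$ has bounded variation, $\ell>1+2\gamma$, and the thresholds are calibrated. Then, for every $C_0$,*
$$\sup_{X\in\mathcal W(C_0,\gamma)}P(\text{some coefficient survives})\to0 .$$

*(b) Suppose that $\ell\le1+2\gamma$. There are a constant $C_0$ and a single process $X\in\mathcal W(C_0,\gamma)$ such that, for every choice of thresholds below 1,*
$$\limsup_{N\to\infty}P(\text{some coefficient survives})>0 .$$
*If $\ell<1+2\gamma$, this upper limit equals one.*

Part (a) rests on a comparison that is uniform in the threshold.

**Theorem 3.2** *Suppose that $\psi$ has bounded variation. For every $\varepsilon>0$,*
$$P(|R_{j,\tau}|>\lambda)=(1+o(1))\,P_0(|R_{j,\tau}|>\lambda)+O(N^{-\ell/a+\varepsilon}),$$
*uniformly over $X\in\mathcal W(C_0,\gamma)$, $0\le\lambda<1$, and coefficients with $j\in\mathcal J$ and $2^j\le N/\log^2N$.*

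For a fixed number of small ordinates, no $\varepsilon$ is needed.

**Proposition 3.1** *For each $p\ge1$ there is $C=C(p,C_0,\gamma)$ such that, for $X\in\mathcal W(C_0,\gamma)$, distinct $k_1,\dots,k_p$ and $x\ge0$,*
$$P\big(\max_iI_{k_i}\le x\big)\le C\,(x+N^{-1/a})^p .$$

## 4 White noise with periodogram zeros

### 4.1 A single process

In this subsection $\ell$ may be any positive integer. Let $T$ be a set of $\ell$ positive integers, and let $l^*$ be a positive integer outside $T$. Choose a power of two $m\ge4(\ell+1)$ with $T\cup\{l^*\}\subset(0,m/2)$. Put
$$\mathcal B=\{b\in\mathbb Z:N/8\le bm<3N/8\},$$
so that $|\mathcal B|=N/(4m)$ for large $N$.

**Theorem 4.1** *Let $\gamma\ge0$. There are constants $C_0,C,c>0$, a process $X\in\mathcal W(C_0,\gamma)$, powers of two $N_1<N_2<\cdots$, and events $\Omega_i$ with $P(\Omega_i)\to1$, with the following properties.*

*(i) For every finitely supported real $v$, $E\exp(\sum v_tX_t)\le\exp(C\sum v_t^2)$.*

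*(ii) For $N=N_i$, conditionally on $\Omega_i$, the number of $b\in\mathcal B$ such that*
$$I_{bm+l}=0\ \text{ for all }l\in T,\qquad I_{bm+l^*}>0, \tag{2}$$
*stochastically dominates a $\operatorname{Binomial}(N/(8m),\,cN^{-\ell/a})$ variable.*

To deduce Theorem 3.1(b), choose $j\in\mathcal J$ with $\ell_j=\ell$. Translate $w_j$ by a multiple of $2^j$, and take $m\ge2^j$ so large that the support lies in $(0,m/2)$. Let $T$ index the entries of the minority sign, and let $l^*$ index an entry of the other sign. Then (2) gives a ratio of modulus 1. The binomial mean is of order $N^{1-\ell/a}$, which proves the claim.

For any $\ell$, averaging over $b$ shows that (2) has probability at least $c'N^{-\ell/a}$ for some $b$, along the sequence $N_i$. Thus the exponents in Theorem 3.2 and Proposition 3.1 cannot be improved. By (i), heavy tails play no part in this.

### 4.2 Strictly stationary processes

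The preceding example is adapted to samples that start at time 1. A strictly stationary example must work for a positive fraction of all starting points at once. We achieve this with ordinates that are very small rather than zero.

**Theorem 4.2** *Fix a scale $j$ with $2\le\ell_j<1+2\gamma$. There are $C_0,C,c>0$ such that, for every large $N$, some strictly stationary, finitely dependent $X\in\mathcal W(C_0,\gamma)$ satisfies*
$$P\Big(\max_\tau|R_{j,\tau}|\ge1-CN^{-1+(\ell_j-1)/a}\log N\Big)\ge c .$$
*In particular, exact quantiles with $\alpha_N=N^{-o(1)}$ let a coefficient survive with probability at least $c$.*

## 5 Consequences and limitations

**Corollary 5.1** *Let $0\le\gamma<1/2$. Use a Daubechies wavelet with $M$ vanishing moments, all scales, and calibrated thresholds. The probability of a survivor tends to zero for every $X\in\bigcup_{C_0}\mathcal W(C_0,\gamma)$ if and only if $M\ge3$.*

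**Proof.** For $M=1$ and $M=2$, up to reflection, $w_1$ is proportional to $(1,-1)$ and to
$$(1-\sqrt3,\ \sqrt3-3,\ 3+\sqrt3,\ -1-\sqrt3)$$
respectively. In both cases $\ell=1$.

For $M\ge3$ the wavelet has bounded variation (Daubechies, 1992, Chapter 7). Each $w_j$ annihilates polynomials of degree below $M$. It therefore has at least $M$ sign changes, since otherwise such a polynomial could match its signs. Hence $\ell\ge\lfloor(M+1)/2\rfloor\ge2>a$. □

For any wavelet of bounded variation, Section A.2 shows that $\ell_j\ge c2^j$. So at most $\log_2(1+2\gamma)+O(1)$ scales need to be discarded to restore noise-free reconstruction, however large $N$ is.

Proposition 3.1 and Theorem 4.1 also identify the longest possible run of zeros. Runs of length $\lfloor1+2\gamma\rfloor$ can occur with probability not tending to zero, and longer runs cannot. In particular, for no $\gamma\ge0$ does Assumption 2.1 ensure that the log-periodogram is finite with probability tending to one. Extending logarithmic methods such as that of Gao (1997) to this class would require modifying them.

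The negative results also apply to the non-decimated transform, which contains the decimated coefficients. Theorem 3.1(b) covers the Satterthwaite thresholds of FNS, since they are below 1. We do not claim that those approximate thresholds satisfy (1), and we do not treat tapering. Under strict stationarity our examples depend on $N$, and the cases $\ell=1$ and $\ell=1+2\gamma$ remain open.

## A Proofs

Constants $c,C$ may change from line to line and never depend on $N$, which is taken to be large. A quantity is *negligible* if it is $O(N^{-A})$ for every $A$. We write $|\cdot|$ for the Euclidean norm and $\Phi_D$ for the standard Gaussian law on $\mathbb R^D$.

### A.1 Auxiliary results

Let $X\in\mathcal W(C_0,\gamma)$. Let $\xi\in\mathbb R^D$ collect the pairs
$$\sqrt{2/N}\sum_{t=1}^NX_t\big(\cos(2\pi kt/N),\ \sin(2\pi kt/N)\big)$$
at $D/2$ distinct indices $0<k<N/2$. Each $I_k$ is half the squared norm of its pair. Throughout this subsection, $D$ is bounded by a fixed power of $\log N$. Let $\chi$ be the characteristic function of $\xi$. The first lemma uses the standard truncation of the cumulant series.

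**Lemma A.1** *There are an even integer $n\asymp(N/D)^{1/a}$ and a polynomial $\Lambda$ such that*
$$|\Lambda(z)|\le\frac{|z|^3}{4\sqrt n}\qquad(z\in\mathbb C^D,\ |z|\le\sqrt n), \tag{3}$$
$$\big|\chi(z)-e^{-|z|^2/2+\Lambda(z)}\big|\le3e^{-n}\qquad(z\in\mathbb R^D,\ |z|\le r_n:=e^{-2}\sqrt n). \tag{4}$$
*Also, $\{E(u\cdot\xi)^k\}^{1/k}\le e\sqrt k$ for real unit vectors $u$ and even $k\le n$.*

**Proof.** Write $z\cdot\xi=\sum c_tX_t$. Then $\sum|c_t|^2=|z|^2$ and $\max|c_t|\le|z|\sqrt{D/N}$. Using $|c_sc_t|\le(|c_s|^2+|c_t|^2)/2$ on two of the indices gives
$$|\operatorname{cum}_k(z\cdot\xi)|\le C_0^k(k!)^{1+\gamma}(D/N)^{(k-2)/2}|z|^k .$$
Set $\Lambda(z)=\sum_{k=3}^ni^k\operatorname{cum}_k(z\cdot\xi)/k!$. Since $k!\le2n^{k-2}$ in this range,
$$|\Lambda(z)|\le2^\gamma C_0^2|z|^2\sum_{q\ge1}\big(C_0n^\gamma\sqrt{D/N}\,|z|\big)^q .$$
This proves (3) when $n$ is the largest even integer below $c(N/D)^{1/a}$ and $c$ is small.

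The entire function $\tilde\chi(z)=\exp(-z\cdot z/2+\Lambda(z))$ has the same Taylor coefficients as $\chi$ through order $n$. It is bounded by $e^{|z|^2}$ for $|z|\le\sqrt n$. Cauchy's estimate in direction $u$, with radius $\sqrt k$, gives $E(u\cdot\xi)^k/k!\le e^kk^{-k/2}$. This is the moment bound.

For $|z|\le r_n$, the case $k=n$ shows that $\chi$ differs from its Taylor polynomial of degree $n-1$ by at most $e^{-n}$. By Cauchy's estimate with radius $\sqrt n$, the function $\tilde\chi$ differs from the same polynomial by at most $e^n\sum_{k\ge n}e^{-2k}\le2e^{-n}$. □

**Proof of Proposition 3.1.** Take $D=2p$. Esseen's inequality (Tao and Vu, 2006, Lemma 7.17) states that
$$P(|\xi|\le r)\le C_Dr^D\int_{|z|\le1/r}|\chi(z)|\,dz .$$
By (3) and (4), the integral over $|z|\le r_n$ is bounded. Take $r=\max(\sqrt{2px},1/r_n)$. □

**Lemma A.2** *Fix $0<\varepsilon<1/(2a)$, and put $\sigma=N^{\varepsilon-1/(2a)}$ and $H=D\log N$. Let $Z\sim\Phi_D$ be independent of $\xi$. Uniformly on $|x|\le H$, the density $f$ of $\xi+\sigma Z$ is $1+o(1)$ times the standard Gaussian density. The probabilities of $|Z|>H$ and $|\xi+\sigma Z|>H$ are negligible.*

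**Proof.** The last assertion follows from Markov's inequality and Lemma A.1, with an even $k\asymp\log N$.

Rotate coordinates so that $x=(|x|,0,\dots,0)$. Fourier inversion gives
$$(2\pi)^Df(x)=\int e^{-iz\cdot x}\chi(z)e^{-\sigma^2|z|^2/2}\,dz .$$
Let $\mathcal Q=[-10H,10H]^D$, which lies in the ball of radius $r_n$. Replacing $\chi$ by $\tilde\chi1_{\mathcal Q}$ changes the integral by at most
$$\int_{|z|>r_n}e^{-\sigma^2|z|^2/2}dz+3e^{-n}(2r_n)^D+\int_{|z|>10H}e^{-|z|^2/4}dz=O(e^{-10H^2}),$$
because $\sigma^2r_n^2\ge N^\varepsilon$.

Put $v=1+\sigma^2$, and move the $z_1$ contour to $\operatorname{Im}z_1=-|x|/v$. By (3), $\Lambda=o(1)$ uniformly on the region crossed. The vertical sides contribute $O(e^{-10H^2})$. The shifted integral is
$$e^{-|x|^2/(2v)}\int_{\mathcal Q}e^{-v|z|^2/2}(1+o(1))\,dz=(1+o(1))(2\pi/v)^{D/2}e^{-|x|^2/(2v)} .$$
This dominates the errors. Since $\sigma^2H^2\to0$, we may replace $v$ by 1. □

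### A.2 Proofs of Theorem 3.2 and Theorem 3.1(a)

Write $L=2^j$, $w=w_j$ and $R=R_{j,\tau}$. We have
$$w_l=L^{-1/2}\int\psi((x+l)/L)\phi(x)\,dx .$$
So the support of $w$ has length at most $CL$, and its total variation and maximum are at most $CL^{-1/2}$. As $|w|=1$, it follows that $\|w\|_1\asymp\sqrt L$. Each sign carries half of this sum. Hence at least $cL$ entries of each sign have modulus at least $cL^{-1/2}$.

Reducing $c$ to accommodate finitely many scales, we find that for every $j\in\mathcal J$ at least $\ell$ entries of each sign have modulus at least $cL^{-1/2}$.

It suffices to treat the event $R>\lambda$, since $w$ can be replaced by $-w$. Let $B$ be a large constant, depending on $\gamma$.

*Fine scales: $L\le\log^BN$.* Let $\xi$ collect the Fourier coefficients involved in $R$. Let $u(\xi)^2$ and $v(\xi)^2$ be the averages of the ordinates with weights proportional to $w^+$ and $w^-$. Then $u$ and $v$ are 1-Lipschitz seminorms that depend on disjoint coordinates, and
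$$\{R>\lambda\}=\{v<su\},\qquad s=\sqrt{(1-\lambda)/(1+\lambda)}\le1 .$$
Put $\delta=\sigma H$. By Lemma A.2, up to negligible terms,
$$(1-o(1))P_0(v<su-2\delta)\le P(v<su)\le(1+o(1))P_0(v<su+2\delta). \tag{5}$$

Let $\beta=N^{-\varepsilon}$. At least $\ell$ of the weights in $v^2$ exceed $c/L$, so
$$P_0(v\le2\delta/\beta)\le(CL\delta^2/\beta^2)^\ell=O(N^{-\ell/a+5\ell\varepsilon}).$$
Outside this event, $v<su+2\delta$ implies $(1-\beta)v<su$, and $(1+\beta)v<su$ implies $v<su-2\delta$.

For $0<b\le b'$, comparing Gaussian densities with standard deviations $b$ and $b'$ in the coordinates of $v$ gives
$$P_0(bv<su)\le(b'/b)^DP_0(b'v<su).$$
Since $\beta D\to0$, both outer terms in (5) equal $(1+o(1))P_0(v<su)+O(N^{-\ell/a+5\ell\varepsilon})$. As $\varepsilon$ is arbitrarily small, this proves Theorem 3.2 at these scales.

*Intermediate scales: $\log^BN<L\le N/\log^2N$.* Put $q=w-\lambda|w|$, with the modulus taken entrywise. Then $R>\lambda$ exactly when $Q=\sum_lq_lI_{\tau+l}>0$. We have $|q|\asymp1$ and $EQ=-\lambda\|w\|_1$.

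Write $Q=\sum A_{st}X_sX_t$, where
$$A_{st}=N^{-1}\sum_lq_l\cos\{2\pi(\tau+l)(s-t)/N\}.$$
The entries are bounded by $A_\infty=C\sqrt L/N$. Summation by parts bounds the absolute row sums by $A_1=CL^{-1/2}\log N$, and we may assume $A_\infty\le A_1$. Separating the fourth-cumulant term gives
$$\operatorname{var}Q=2\operatorname{tr}A^2+O(NA_\infty^2)=|q|^2+O(L/N), \tag{6}$$
with no error term under $P_0$.

The product formula for cumulants expresses $\operatorname{cum}_rQ$ as a sum over indecomposable partitions of $2r$ indices, without singletons. Regard the blocks as vertices and the $r$ factors $A$ as edges. This graph is connected and has at most $r$ vertices, so some edge lies outside a spanning tree. Bound all such edges by $A_\infty$, and sum along the tree from its leaves. A partition $\mathcal P$ then contributes at most
$$NA_\infty A_1^{r-1}\prod_{S\in\mathcal P}C_0^{|S|}(|S|!)^{1+\gamma}.$$
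Now use $\prod|S|!\le(2r)!$, $\sum_{\mathcal P}\prod|S|!\le4^r(2r)!$ and $(2r)!\le4^r(r!)^2$. We obtain
$$|\operatorname{cum}_rQ|\le(r!)^{1+a}\big(CL^{-1/2}\log^2N\big)^{r-2},\qquad r\ge3 . \tag{7}$$

We use the following consequence of Lemma 2.3 of Saulis and Statulevičius (1991). Suppose that a standardised variable $V$ satisfies $|\operatorname{cum}_rV|\le(r!)^{1+a}\Delta^{2-r}$ for $r\ge3$. Then, as $\Delta\to\infty$,
$$P(V>x)\sim1-\Phi(x)\quad\text{uniformly for }0\le x=o(\Delta^{1/(3+6a)}),$$
where $\Phi$ is the standard normal distribution function. For $B$ large, this range includes $x\le A\sqrt{\log N}$ for every fixed $A$.

Put $x=\lambda\|w\|_1/|q|$. If $x\le A\sqrt{\log N}$, then $x^2L/N\to0$. By (6) and (7), $P(Q>0)$ and $P_0(Q>0)$ are then both asymptotic to $1-\Phi(x)$. For larger $x$, monotonicity of the tails bounds both by $O(N^{-A^2/2})$. Taking $A$ large completes the proof of Theorem 3.2.

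*Coarse scales, and Theorem 3.1(a).* By Theorem 3.2, the probability of a survivor with $L\le N/\log^2N$ is
$$O(\alpha_N+N^{1-\ell/a+\varepsilon}).$$
This tends to zero when $\ell>a$ and $\varepsilon$ is small.

Only $O(\log^2N)$ coefficients remain, and (6) and (7) still hold for them. The normal approximation under $P_0$, together with (1), forces $\lambda_{j,N}\|w\|_1\ge c\sqrt{\log N}$. Under $P$, the eighth central moment of $Q$ is bounded. Each of these coefficients therefore survives with probability $O(\log^{-4}N)$. □

### A.3 Building blocks for the examples

From now on, $K=\lceil N^{1/a}\rceil$ and $D=2\ell$. Partition $\mathbb R^D$ into cubes of side $K^{-1/2}$, called *cells*.

**Lemma A.3** *For each $r>0$ there is $c_0=c_0(r,D)>0$ with the following property. Let $\pi$ be a positive measure on $\{|y|\le r\}$ that gives each cell mass at most $c_0K^{-\ell}$. Then there is a function $g$ with $|g|\le1$ such that*
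$$\nu=\pi+(1-g)\Phi_D$$
*is a probability measure with the moments of $\Phi_D$ through degree $K$.*

**Proof.** Let $p$ be a polynomial of degree at most $K$. On an interval of length $\delta$, we have $\sup|p|\le\delta^{-1}\int|p|+\int|p'|$. Applying this in each coordinate of a cell $\mathcal C$ gives
$$K^{-\ell}\sup_{\mathcal C}|p|\le\sum_{\beta\in\{0,1\}^D}K^{-|\beta|/2}\int_{\mathcal C}|\partial^\beta p| ,$$
where, for multi-indices, $|\beta|$ denotes the total degree.

The Markov–Bernstein inequality of Freud (1977) states that $\int|p'|\,d\Phi_1\le C\sqrt K\int|p|\,d\Phi_1$ for univariate polynomials of degree at most $K$. Apply it in each coordinate. The Gaussian density is bounded below on the cells that meet the ball, so
$$\int|p|\,d\pi\le Cc_0\int|p|\,d\Phi_D .$$

Choose $c_0\le1/C$. By the Hahn–Banach theorem in $L_1(\Phi_D)$, there is $g$ with $|g|\le1$ and $\int p\,d\pi=\int pg\,d\Phi_D$ for all such $p$. □

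We always take the admissible $g$ of least $L_2(\Phi_D)$ norm. This is a measurable function of the moments of $\pi$, being the limit of the continuous solutions obtained by penalising the moment constraints quadratically.

Next we find directions that move the chosen Fourier coefficients independently of one another. For $b\in\mathcal B$ and $0\le s\le N/2$, let $F_{b,s}x\in\mathbb R^D$ collect the pairs
$$\sqrt{2/N}\sum_{t=s+1}^{s+N}x_t\big(\cos\{2\pi(bm+l)t/N\},\ \sin\{2\pi(bm+l)t/N\}\big),\qquad l\in T .$$
Let $F^*_{b,s}x$ be the pair for $l^*$. All these windows contain the *core* $\{N/2+1,\dots,N\}$.

**Lemma A.4** *There are $\theta>0$, independent of $N$, and linear isometries $E_b$ from $\mathbb R^D$ to mutually orthogonal spaces of vectors supported on the core, such that*
$$F_{b,s}E_{b'}=\theta1_{\{b=b'\}}\mathrm{Id},\qquad F^*_{b,s}E_{b'}=0\qquad\text{for all }b,b',s .$$

**Proof.** Stack the rows of all the $F_{b,0}$ and $F^*_{b,0}$, and restrict them to the core. Call the resulting matrix $F$. It has $n\le N/8$ rows.

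Before restriction the rows are orthonormal. A linear combination of them with coefficient vector $x$ has the form
$$\sum_{l\in\pm(T\cup\{l^*\})}g_l(t)e^{2\pi ilt/N},$$
where each $g_l$ has period $N/m$. The indices $l$ are distinct modulo $m$, so $|x|^2=\sum_l\sum_{t=1}^N|g_l(t)|^2$.

Fix $t$ among the first $N/m$ points of the core. The values of the combination at $t+qN/m$, for $0\le q<m/2$, are obtained by applying the fixed Vandermonde matrix $(e^{2\pi ilq/m})_{q,l}$ to $(g_l(t)e^{2\pi ilt/N})_l$. This matrix has full column rank, since $m/2\ge2\ell+2$. Summing over $t$ gives $FF^\top\ge\theta^2\mathrm{Id}$ for a fixed $\theta>0$.

The kernel of $F$ has dimension at least $n$. Choose an isometry $U:\mathbb R^n\to\ker F$, and set
$$E=\theta F^\top(FF^\top)^{-1}+U\{\mathrm{Id}-\theta^2(FF^\top)^{-1}\}^{1/2}.$$
Then $E^\top E=\mathrm{Id}$ and $FE=\theta\,\mathrm{Id}$. Let $E_b$ consist of the columns that correspond to $F_{b,0}$. □

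Take any index set of size at most $2N$ that contains the core. Let $G$ be standard Gaussian on it, and let $W$ be the projection of $G$ onto the orthogonal complement of the ranges of the $E_b$. We consider vectors
$$Y=W+\sum_{b\in\mathcal B}E_b\zeta_b . \tag{8}$$
Given $W$, the $\zeta_b$ are independent, with laws $\nu_b$ from Lemma A.3. The radius $r$ is fixed, but the measures $\pi_b$ may depend on $W$ in any measurable way.

To control cumulants, let $h_\alpha=\mathrm{He}_\alpha/\sqrt{\alpha!}$ be the orthonormal Hermite polynomials, and consider the formal power series
$$\mathcal H_Y(z)=Ee^{z\cdot Y-z\cdot z/2}=\sum_\alpha Eh_\alpha(Y)\,\frac{z^\alpha}{\sqrt{\alpha!}} .$$
With $\rho=(e^{-a-4}/8)^{1/2}$, define
$$\Big\|\sum c_\alpha z^\alpha\Big\|=\sum|c_\alpha|\,\rho^{|\alpha|}(|\alpha|!)^{-\gamma}.$$
This norm is submultiplicative. For any white noise vector $Y$ with $\|\mathcal H_Y-1\|\le1/2$, the logarithmic series therefore gives
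$$\sum_{k\ge3}\frac{\rho^k}{(k!)^{1+\gamma}}\sum_{t_1,\dots,t_k}|\operatorname{cum}(Y_{t_1},\dots,Y_{t_k})|=\|\log\mathcal H_Y\|\le2\|\mathcal H_Y-1\| . \tag{9}$$

**Lemma A.5** *For large $N$, every vector (8) has standard Gaussian moments through degree $K$ and satisfies $\|\mathcal H_Y-1\|\le e^{-K}$. Also, $Ee^{v\cdot Y}\le e^{C|v|^2}$.*

**Proof.** The statement about moments follows by conditioning on $W$. So does the last one, because each $\nu_b$ is centred and is bounded by $2\Phi_D$ outside a fixed ball.

Let $\eta_k^2=\sum_{|\alpha|=k}\{Eh_\alpha(Y)\}^2$. This quantity is invariant under rotations, so we may compute it in the coordinates $(W,\zeta)$. Put $c_\alpha(W)=E\{h_\alpha(\zeta)\mid W\}$. Bessel's inequality in the Gaussian variable $W$ gives
$$\eta_k^2\le\sum_{|\alpha|\le k}Ec_\alpha(W)^2\le4^kE\prod_b\sum_\beta4^{-|\beta|}\Big(\int h_\beta\,d\nu_b\Big)^2 .$$

The integrals vanish for $1\le|\beta|\le K$. They are bounded for all $\beta$, by $|g|\le1$ and Cramér's inequality $|h_\beta(y)|\le C_De^{|y|^2/4}$. Hence
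$$\eta_k^2\le4^k(1+C2^{-K})^N\le4^{k+1}.$$

In dimension at most $2N$, we have $\sum_{|\alpha|=k}1/\alpha!\le(2N)^k/k!$. For $k>K$, we also have $(k!)^a\ge(Ne^{-a})^k$. By the Cauchy–Schwarz inequality,
$$\|\mathcal H_Y-1\|\le\sum_{k>K}\eta_k\frac{(2\rho^2N)^{k/2}}{(k!)^{a/2}}\le2\sum_{k>K}e^{-2k}\le e^{-K}.\qquad\square$$

### A.4 Proof of Theorem 4.1

We construct $X$ in stages, starting from $N_0=0$. Suppose that $X'=(X_1,\dots,X_{N'})$ has been constructed, where $N'=N_{i-1}$. Let $N=N_i$ be a much larger power of two.

Given $X'=x$, generate $(X_{N'+1},\dots,X_N)$ by (8), using a fresh Gaussian vector $G$, the radius $r=4\sqrt m/\theta$, and
$$y_b=-\theta^{-1}F_{b,0}(x,W),\qquad\pi_b=c_0K^{-\ell}1_{\{|y_b|\le r\}}\delta_{y_b}.$$
Here $(x,W)$ denotes the concatenated vector. Property (i) follows from Lemma A.5 by successive conditioning.

*Cumulants.* Let $\mathcal H_i$ be the series of $(X_1,\dots,X_{N_i})$, with $\mathcal H_0=1$. Lemma A.5 holds uniformly in $x$. Therefore $\mathcal H_i-\mathcal H_{i-1}$ has no terms of degree at most $K$, and
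$$\|\mathcal H_i-\mathcal H_{i-1}\|\le e^{-K}E\exp(\rho\|X'\|_1+\rho^2N'/2).$$
The expectation is finite and does not depend on $N$. Choose $N\ge iN'$ so large that the bound is at most $2^{-i-1}$. Then $X$ is white noise and $\|\mathcal H_i-1\|\le1/2$ for all $i$. By (9), $X\in\mathcal W(1/\rho,\gamma)$.

*Zeros.* Let $\Omega_i=\{|X'|^2+|W|^2\le2N\}$. Since $E|X'|^2\le N/i$ and $|W|\le|G|$, we have $P(\Omega_i)\to1$. On $\Omega_i$, Parseval's identity shows that at most $N/(8m)$ indices $b$ have $|y_b|>r$. At least $N/(8m)$ indices remain.

Given $(X',W)$, the events $\zeta_b=y_b$ for these indices are independent, and each has probability at least $c_0K^{-\ell}$. On such an event, Lemma A.4 gives $F_{b,0}X=0$. The same lemma gives $F^*_{b,0}X=F^*_{b,0}(X',G)$, which is almost surely nonzero. This is (2). □

### A.5 Proof of Theorem 4.2

Write $\ell=\ell_j$, and choose $T$, $l^*$ and $m$ from $w_j$ as in Section 4.1. Put
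$$h=\lceil N/K\rceil,\qquad d=\lceil K^{\ell-1}\log N\rceil .$$
Since $\ell<a$, we have $2\le d\le h\le N/2$ for large $N$.

*Step 1: a block that serves many windows.* Use (8) on $\{1,\dots,3N/2\}$. For $0\le s\le N/2$, put $y_{b,s}=-\theta^{-1}F_{b,s}W$. Let $n_{b,s}$ count the $s'\equiv s\pmod h$ for which $y_{b,s'}$ lies in the cell of $y_{b,s}$.

The difference $y_{b,s}-y_{b,s'}$ involves only $2|s-s'|$ coordinates outside the core, where $W=G$. All the frequencies lie in $[\pi/4,3\pi/4]$. So for $|s-s'|\ge2$, the first two components of this difference are Gaussian with covariance at least $c|s-s'|N^{-1}\mathrm{Id}$. The two points thus share a cell with probability at most $Ch/|s-s'|$. Summing over $s'$ gives
$$En_{b,s}\le C\log N . \tag{10}$$

Draw independent uniform residues $o_b$ modulo $h$, independently of $W$. With $r$ to be fixed in Step 2, take
$$\pi_b=c_0K^{-\ell}\sum_{s\equiv o_b,\ |y_{b,s}|\le r}\frac{\delta_{y_{b,s}}}{n_{b,s}} .$$
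Each cell receives mass at most $c_0K^{-\ell}$. Lemma A.5 applies conditionally on the residues, and its conclusions are preserved by averaging over them.

*Step 2: a given window.* Fix $s_0\in\{0,\dots,N/2\}$ and a set $S$ of $d$ consecutive admissible values of $s$ containing $s_0$. Call $(b,s)\in\mathcal B\times S$ *good* if
$$|y_{b,s}|\le r,\quad n_{b,s}\le r\log N,\quad|(F_{b,s_0}-F_{b,s})W|^2\le rd/N,\quad|F^*_{b,s_0}W|^2\ge1/r .$$
We have $E|y_{b,s}|^2\le D/\theta^2$ and $E|(F_{b,s_0}-F_{b,s})W|^2\le4\ell d/N$. Also, $F^*_{b,s_0}W=F^*_{b,s_0}G$ has law $\Phi_2$. Together with (10), these facts allow us to fix $r$ so that each pair is good with probability at least $3/4$. With probability at least $1/2$, at least half of the pairs are then good.

Condition on such a $W$. Say that $b$ *succeeds* if $o_b\equiv s$ and $\zeta_b=y_{b,s}$ for some good pair $(b,s)$. Successes are independent over $b$. The elements of $S$ have distinct residues, so the success probabilities sum to at least
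$$\frac{d|\mathcal B|}{2}\cdot\frac1h\cdot\frac{c_0K^{-\ell}}{r\log N}\ge c .$$
Some $b$ therefore succeeds with probability at least $1-e^{-c}$.

For a successful $b$, Lemma A.4 gives
$$F_{b,s_0}Y=(F_{b,s_0}-F_{b,s})W,\qquad F^*_{b,s_0}Y=F^*_{b,s_0}W .$$
In the periodogram of window $s_0$, all the ordinates under the minority sign are then at most $rd/N$. One ordinate under the other sign is at least $1/(2r)$. The corresponding ratio has modulus at least $1-Cd/N$.

*Step 3: stationarity.* Put $n=3N/2$, and mark each integer independently with probability $1/n$. Let $J_s=1$ if $s$ is marked and no other mark lies at distance less than $n$; otherwise let $J_s=0$. The intervals $\{s+1,\dots,s+n\}$ with $J_s=1$ are disjoint. Fill them with independent copies of $Y$, and fill the remaining sites with independent standard Gaussians.

The resulting process $X$ is strictly stationary, finitely dependent white noise. With probability at least $e^{-2}/3$, some $s\in[-N/2,0]$ has $J_s=1$. The observed sample is then one of the windows of Step 2. This proves the probability bound.

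*Step 4: cumulants.* The variables $J_s$ have a dependency graph whose closed neighbourhoods have size at most $4n$. For variables bounded by one, a joint cumulant of order $q$ is bounded in modulus by $2^{q-1}$ times the number of spanning trees of the induced dependency graph, repeated indices being adjacent (Féray et al., 2016, Chapter 9). Hence
$$\sum_{s_2,\dots,s_q}|\operatorname{cum}(J_{s_1},\dots,J_{s_q})|\le2^{q-1}q^{q-2}(4n)^{q-1}.$$

Let $\mathcal H$ be the series of $(X_1,\dots,X_p)$. Put $\Lambda_s=\log\mathcal H_Y(z_{s+1},\dots,z_{s+n})$, with $z_t=0$ outside $\{1,\dots,p\}$. At most $p+n$ of these series are nonzero, and $\|\Lambda_s\|\le2e^{-K}$. Conditioning on the marks gives $\mathcal H=E\exp(\sum_sJ_s\Lambda_s)$, so
$$\log\mathcal H=\sum_{q\ge1}\frac1{q!}\sum_{s_1,\dots,s_q}\operatorname{cum}(J_{s_1},\dots,J_{s_q})\,\Lambda_{s_1}\cdots\Lambda_{s_q}.$$
Consequently,
$$\|\log\mathcal H\|\le(p+n)\sum_{q\ge1}(16e\,n\,e^{-K})^q\le p+n .$$
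Divide by $p$ and let $p\to\infty$. Stationarity and the identity in (9) show that $X\in\mathcal W(1/\rho,\gamma)$.

*Step 5: exact quantiles.* Under $P_0$, a fixed positive combination of at least $\ell$ ordinates is below $x$ with probability at most $Cx^\ell$. Conditioning on the ordinates of the other sign gives $P_0(|R_{j,\tau}|>\lambda)\le C(1-\lambda)^\ell$. Exact quantiles therefore satisfy
$$1-\lambda_{j,N}\ge c(\alpha_N/N)^{1/\ell}=N^{-1/\ell-o(1)} .$$
For $2\le\ell<a$ we have $-1+(\ell-1)/a<-1/\ell$. So, for large $N$, the ratio found in Step 2 exceeds the threshold. □
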